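\documentclass{article}

\usepackage{amsthm,amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\E}{\mathbb{E}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\A}{\mat{A}}
\newcommand{\ve}{\mat{e}}
\newcommand{\azero}{\boldsymbol{\alpha}}
\newcommand{\ainf}{\boldsymbol{\beta}}
\newcommand{\sstar}{\Sigma^\star}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cAnr}{\mathcal{A}_{n,p,r}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\hfR}{\widehat{\mathfrak{R}}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\hfL}{\widehat{\mathfrak{L}}}
\newcommand{\row}{\mathsf{r}}
\newcommand{\col}{\mathsf{c}}
\newcommand{\load}{\mathsf{load}}
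\newcommand{\store}{\mathsf{store}}
\newcommand{\collect}{\mathsf{collect}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\test}{\mathsf{test}}

\title{Tight Generalization Bounds for Weighted Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We determine how many examples are needed to learn weighted automata
  with bounded weights in the agnostic setting. Consider $n$ states,
  $k \geq 2$ symbols, and $m$ strings of length at most $L$, with $n$
  large and $L \geq n^{1+\varepsilon}$. The worst-case Rademacher
  complexity and the minimax excess risk are then both of order
  $\min\{1,\sqrt{\Delta/m}\}$. Here $\Delta = kn^2\log L$ when the
  weights are bounded in the Euclidean norm, and
  $\Delta = kn^3\log(1+\frac{\log L}{n})$ when they are bounded in the
  $\ell_1/\ell_\infty$ norms, the case that covers deterministic and
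  probabilistic automata. For the latter class the dependence on the
  length is thus doubly logarithmic, where parameter counting gives a
  single logarithm. For the same class and short strings, we replace
  the parameter count $kn^2$ by $knL$, which is optimal up to
  logarithmic factors once $L$ exceeds a constant multiple of $\log n$.
  The upper bounds are data-dependent, hold for all values of the
  parameters, and sharpen a theorem of Balle and Mohri.
\end{abstract}

\section{Introduction}

A weighted finite automaton (WFA) assigns a real number to a string by
multiplying one matrix per symbol. Deterministic automata,
probabilistic automata and hidden Markov models all have this form, and
WFAs are a standard tool in speech and language processing
\cite{handbook}. The usual guarantees for learning them, such as those
for spectral methods \cite{hsu}, presuppose that an automaton produced
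the data. Without that assumption, the number of examples needed is
governed by the Rademacher complexity of the hypothesis class.

Balle and Mohri \cite{bm15,bm16} initiated the study of this quantity
for WFAs. The first of their main results concerns the class $\cAnr$ of
automata with $n$ states over $k$ symbols whose weights have norm at
most $r$, where $p\in[1,\infty]$ selects the norm. For a sample $S$ of
$m$ strings of maximum length $L$, and $r \geq 1$, it reads
\cite[Theorem~2]{bm16}
\begin{equation}
\label{eq:bm}
\hfR_S(\cAnr) \leq \inf_{\eta>0}\left(\eta + r^{L+2}
\sqrt{\frac{2n(kn+2)\log\big(2r+r^{L+2}(L+2)/\eta\big)}{m}}\right).
\end{equation}
For $r=1$ they deduce the rate $O(\sqrt{kn^2\log (m+2)/m}+(L+2)/m)$. No
lower bound accompanies \eqref{eq:bm}. Routine chaining improves the
rate to
\begin{equation}
\label{eq:routine}
O\Big(\sqrt{kn^2\log(L+2)/m}\Big),
\end{equation}
and this is the best bound we know how to extract from earlier work.

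In this paper we find the correct order for the three standard norms
$p\in\{1,2,\infty\}$. For $k\geq2$, $r\geq 1$, $n$ large and
$L\geq n^{1+\varepsilon}$, the largest value of $\hfR_S(\cAnr)$ is, up
to constants depending only on $\varepsilon$,
\begin{equation}
\label{eq:main}
r^{L+2}\min\left\{1,\sqrt{\frac{\Delta}{m}}\right\},
\qquad
\Delta=
\begin{cases}
kn^3\log\big(1+\frac{\log L}{n}\big) & \text{if } p\in\{1,\infty\},\\[2pt]
kn^2\log L & \text{if } p=2.
\end{cases}
\end{equation}
The choice of norm, which is invisible in \eqref{eq:bm} and
\eqref{eq:routine}, therefore matters. For $p=1$ and fixed $n$, the
factor $\log L$ in \eqref{eq:routine} can be replaced by $\log\log L$,
and by nothing smaller. For $p=2$ it cannot be improved. For $p=1$ we
also improve \eqref{eq:routine} on short strings: when $1\leq L\leq n$
the rate is $O(\sqrt{knL\log(2n/L)/m})$, so far fewer examples than
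parameters can suffice. The upper bounds depend on the sample through
an average over its strings, not through the longest one. The lower
bounds extend to the excess risk of every learning algorithm.

\paragraph{Related Work.}
The VC-dimension of deterministic automata is of order $kn\log n$
\cite{ishigami}, and a quadratic lower bound for nondeterministic ones
appears in \cite{kjos}. For polynomially parametrized classes, Warren's
theorem bounds the pseudo-dimension by the number of parameters times
the logarithm of the degree, up to a constant \cite{goldberg}. Khavari
and Rabusseau \cite{khavari} apply this method to tensor networks, and
for WFAs it gives a second route to \eqref{eq:routine}. Lower bounds
logarithmic in the length are known for the VC-dimension of linear
recurrent networks \cite{dasgupta,koiran}. These involve neither a norm
constraint nor a margin, so they do not bound the Rademacher complexity
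of $\cAnr$. Length-independent bounds are available for state-space
models under stability assumptions \cite{racz}. Our lower bounds show
that a norm bound of one does not suffice for this.

Our doubly logarithmic bound uses ideas from the \emph{coin problem} in
complexity theory. Brody and Verbin \cite{brody} showed that a
read-once branching program of width $w$ and length $L$ cannot detect a
bias much below $(\log L)^{-O(w)}$. Steinberger \cite{steinberger}
improved the exponent to $w-2$, Cohen, Ganor and Raz \cite{cgr} allowed
the bias to vary adaptively, and Steinke, Vadhan and Wan \cite{svw}
proved the corresponding bound $O(\log L)^{w-2}$ on the first Fourier
level; see also \cite{agrawal,bgz}. To obtain \eqref{eq:main} uniformly
in $n$ and $L$ we need a bound of the form $O(1+\frac{\log L}{w})^{O(w)}$,
analogous to Rossman's for formulas \cite{rossman}. We prove it by
adding a potential function to the argument of Brody, Verbin and
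Steinberger. Our lower bounds use three classical devices:
amplification by AND--OR formulas \cite{moore,ajtai,valiant}, storing
many labels in the digits of one weight \cite{bartlett}, and confining
a dynamics to a subspace by frequent projections \cite{misra}. The work
lies in carrying these out for order $kn^2$ weights at once, with $n$
states and without exceeding norm one.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:classes}
describes the classes of automata and their effective dimension.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower
bounds on the Rademacher complexity. Section~\ref{sec:learning} draws
the consequences for learning.

\section{Preliminaries}
\label{sec:prelim}

We write $C$ and $c$ for positive universal constants, whose values may
change between occurrences. A subscript $\varepsilon$ indicates
dependence on $\varepsilon$ only. Logarithms are natural unless a base
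is shown, and $[n]=\{1,\ldots,n\}$.

\subsection{Weighted Automata}

Throughout, $\Sigma$ is an alphabet with $k$ symbols, and $\sstar$,
$\Sigma^{L}$ and $\Sigma^{\leq L}$ are the sets of all strings, of
strings of length $L$, and of strings of length at most $L$. A WFA
$A=\langle\azero,\ainf,\{\A_a\}_{a\in\Sigma}\rangle$ with $n$ states
consists of vectors $\azero,\ainf\in\R^n$ and matrices
$\A_a\in\R^{n\times n}$. Its value on $x=a_1\cdots a_t$ is
\begin{equation*}
A(x)=\azero^\top\A_{a_1}\cdots\A_{a_t}\ainf .
\end{equation*}

\subsection{Learning Scenario}

The learner receives $m$ independent examples $(x_i,y_i)$ from a
distribution $D$ on $\sstar\times\R$. Given a loss $\ell$, the risk of
a function $f$ is $\fL_D(f)=\E[\ell(f(x),y)]$, and $\hfL_S(f)$ is its
average loss on the sample. For a class $\cF$ and
$S=(x_1,\ldots,x_m)$, put
\begin{equation*}
\hfR_S(\cF)=\E\left[\sup_{f\in\cF}\frac1m\sum_{i=1}^m\sigma_if(x_i)\right],
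\qquad \fR_m(\cF)=\E_S\big[\hfR_S(\cF)\big],
\end{equation*}
where the $\sigma_i$ are independent uniform signs. Let
$L_S=\max_i|x_i|$. Let $\cN(\eta,\cF,L)$ be the least size of a set of
functions that approximates every member of $\cF$ within $\eta$
uniformly on $\Sigma^{\leq L}$. We use three standard facts.
\begin{enumerate}
\item[(F1)] (Massart \cite{massart}.) If every member of $\cF$ agrees
  on $S$ with a convex combination of $N$ fixed $[-1,1]$-valued
  functions, then $\hfR_S(\cF)\leq\sqrt{2\log (N)/m}$.
\item[(F2)] (Dudley's entropy integral; see
  \cite[Section~8.1]{vershynin}.) If $\cF$ is $[-1,1]$-valued and
  $\log\cN(\eta,\cF,L_S)\leq a+b\log(1/\eta)$ for all $\eta\in(0,1]$,
  then $\hfR_S(\cF)\leq C\sqrt{(a+b)/m}$.
\item[(F3)] (Volume comparison.) Every subset of the unit ball of a
  $d$-dimensional normed space contains a $\rho$-net of itself with at
  most $(1+2/\rho)^d$ points.
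\end{enumerate}
We say that $\cF$ \emph{shatters} a finite set of strings $X$ if for
every $s\in\{\pm1\}^X$ some $f\in\cF$ satisfies $s_xf(x)\geq1/4$ for
all $x\in X$. Note that this notion includes a constant margin.

\section{Classes of Weighted Automata}
\label{sec:classes}

\subsection{The Class $\cAnr$}

Let $p,q\in[1,\infty]$ with $1/p+1/q=1$. As in \cite{bm16}, $\cAnr$
consists of the WFAs with $n$ states such that
\begin{equation*}
\norm{A}_{p,q}=\max\Big\{\norm{\azero}_p,\norm{\ainf}_q,\max_a\norm{\A_a}_q\Big\}\leq r,
\end{equation*}
where $\norm{\A_a}_q$ is the operator norm on $\ell_q$. For
$A,A'\in\cA_{n,p,1}$, H\"older's inequality gives $|A(x)|\leq1$, and
replacing one factor at a time gives
\begin{equation}
\label{eq:lip}
|A(x)-A'(x)|\leq\norm{\azero-\azero'}_p+\norm{\ainf-\ainf'}_q
+|x|\max_a\norm{\A_a-\A'_a}_q .
\end{equation}
The classes have two symmetries. Multiplying all weights by $r$ maps
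$\cA_{n,p,1}$ onto $\cAnr$ and multiplies $A(x)$ by $r^{|x|+2}$. Also,
$A\mapsto\langle\ainf,\azero,\{\A_a^\top\}\rangle$ maps
$\cA_{n,\infty,r}$ onto $\cA_{n,1,r}$ and amounts to reversing the
input. All our statements for $p=\infty$ therefore follow from those
for $p=1$.

\subsection{Stochastic Automata}

Call a WFA \emph{stochastic} if $\azero$ is a probability vector, every
$\A_a$ is row-stochastic, and $\norm{\ainf}_\infty\leq1$. Then $A(x)$
is the expected final weight of a random walk driven by $x$. Let
$\cM_w\subseteq\cA_{w,1,1}$ be the class of stochastic automata with
$w$ states. Signed weights add little to this model.

\begin{lemma}
\label{lem:stoch}
Every function computed in $\cA_{n,1,1}$ is computed in $\cM_{2n}$.
\end{lemma}
\begin{proof}
Let $V=\{\pm\ve_1,\ldots,\pm\ve_n\}$. The $i$th row of $\A_a$ lies in
the unit ball of $\ell_1$, so it is the mean of a distribution
$P_{a,i}$ on $V$. Take $V$ as the state set, and start from a
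distribution with mean $\azero$. On reading $a$, go from $\pm\ve_i$ to
$\pm Z$ with $Z\sim P_{a,i}$. Give state $\mat v$ the final weight
$\mat v^\top\ainf$. The expected state after $a_1\cdots a_t$, written as
a row, is $\azero^\top\A_{a_1}\cdots\A_{a_t}$.
\end{proof}

\subsection{Effective Dimension}

For $1<p<\infty$ let $\Delta_p(L)=kn^2\log(L+2)$. For
$p\in\{1,\infty\}$ let
\begin{equation*}
\Delta_p(L)=kn\,\min\left\{\log\binom{n+L+1}{n},\;
n^2\log\Big(2+\frac{\log(L+2)}{n}\Big)\right\}.
\end{equation*}
These functions increase with $L$. None exceeds $kn^2\log(L+2)$, since
$\binom{n+L+1}{n}\leq(L+2)^n$. Up to universal constants,
\begin{equation*}
\Delta_1(L)\asymp
\begin{cases}
knL\log(2n/L) & \text{if } 1\leq L\leq n,\\
kn^2\log(2L/n) & \text{if } n\leq L\leq e^n,\\
kn^3\log\big(2\log (L)/n\big) & \text{if } L\geq e^n.
\end{cases}
\end{equation*}
For $n\geq 2$ and $L\geq n^{1+\varepsilon}$, this agrees with the
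expression in \eqref{eq:main} up to constants depending on
$\varepsilon$. The versions for a sample and for a distribution are
\begin{equation*}
\Delta_{p,S}=\Big(\frac1m\sum_{i=1}^m\Delta_p(|x_i|)^2\Big)^{1/2}\leq\Delta_p(L_S),
\qquad
\Delta_{p,D}=\Big(\E_{D}\big[\Delta_p(|x|)^2\big]\Big)^{1/2}.
\end{equation*}

\section{Rademacher Complexity of $\cAnr$: Upper Bounds}
\label{sec:upper}

We state the bound and a corollary first, and then give the proof.

\begin{theorem}
\label{thm:upper}
For all $n,k,m\geq1$, $p\in[1,\infty]$, $r>0$ and $S\in(\sstar)^m$,
\begin{equation*}
\hfR_S(\cAnr)\leq\Big(\max_i r^{|x_i|+2}\Big)
\min\left\{1,\;C\sqrt{\frac{\Delta_{p,S}}{m}}\right\}.
\end{equation*}
\end{theorem}

Up to the constant, this is never worse than \eqref{eq:bm}. Indeed,
separating the cases $\eta\geq r^{L+2}$ and $\eta<r^{L+2}$ shows that
the right side of \eqref{eq:bm} is at least
$r^{L+2}\min\{1,\sqrt{kn^2\log(L+2)/m}\}$. Taking expectations and using
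the concavity of $t\mapsto t^{1/4}$ gives the following.

\begin{corollary}
\label{cor:expected}
For every distribution $D$, we have
$\fR_m(\cA_{n,p,1})\leq C\sqrt{\Delta_{p,D}/m}$.
\end{corollary}

In particular, $\fR_m(\cA_{n,1,1})=O(1/\sqrt m)$ as soon as
$\log\log(|x|+3)$ has a finite second moment. The corresponding bound in
\cite[Corollary~3]{bm16} is infinite unless $|x|$ has a finite mean.

\subsection{Proof of Theorem~\ref{thm:upper}}

We prove three bounds for $r=1$ in terms of $L_S$ and then combine them.
The first is the routine estimate \eqref{eq:routine}.

\begin{lemma}
\label{lem:routine}
For every $p$, we have $\hfR_S(\cA_{n,p,1})\leq C\sqrt{kn^2\log(L_S+2)/m}$.
\end{lemma}
\begin{proof}
The class is the unit ball of a normed space of dimension
$n(kn+2)\leq3kn^2$. By \eqref{eq:lip} and (F3) with $\rho=\eta/(L+2)$,
we have $\log\cN(\eta,\cA_{n,p,1},L)\leq3kn^2\log(3(L+2)/\eta)$ for
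$\eta\leq 1$. Now apply (F2).
\end{proof}

The second bound is the one that matters for short strings. Its proof
is a probabilistic form of the expansion of a polynomial in the
Bernstein basis.

\begin{lemma}
\label{lem:short}
$\hfR_S(\cA_{n,1,1})\leq\sqrt{\frac{8kn}{m}\log\binom{n+L_S+1}{n}}$.
\end{lemma}
\begin{proof}
Let $L=L_S$ and $A\in\cA_{n,1,1}$, and take $V$ and $P_{a,i}$ from the
proof of Lemma~\ref{lem:stoch}. Draw independent vectors
$Z_{a,i,t}\sim P_{a,i}$ for $t\in[L]$, and let $\mat Z_{a,t}$ be the
matrix with rows $Z_{a,1,t},\ldots,Z_{a,n,t}$. For $t\leq L$ put
\begin{equation*}
h_Z(a_1\cdots a_t)=\azero^\top\mat Z_{a_1,1}\cdots\mat Z_{a_t,t}\,\ainf .
\end{equation*}
Then $|h_Z|\leq1$, and by independence $\E[h_Z(x)]=A(x)$ on
$\Sigma^{\leq L}$.

The \emph{type} of the array $Z$ records, for each $(a,i)$ and each
$\mat v\in V$, the number of $t$ with $Z_{a,i,t}=\mat v$. Arrays of the
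same type have the same probability. Hence $A$ is a convex combination,
over types, of the uniform average of $h_Z$ over the arrays of that
type. Such an average does not depend on the matrices $\A_a$, and it is
bilinear in $(\azero,\ainf)$. It is therefore a convex combination of
the averages with $\azero\in V$ and $\ainf\in\{\pm1\}^n$.

For one pair $(a,i)$, the $2n$ counts form two lists of $n$ nonnegative
integers, each with sum at most $L$. So the total number of functions
used is at most
$2n\,2^n\binom{n+L}{n}^{2kn}\leq\binom{n+L+1}{n}^{4kn}$, and (F1)
applies.
\end{proof}

For long strings, the factor $|x|$ in \eqref{eq:lip} is the obstacle.
It is unavoidable for additive changes of the weights, but we will see
that stochastic automata are much less sensitive to multiplicative
ones.

A \emph{branching program} of length $L\geq0$ consists of nonempty
finite sets $Q_0,\ldots,Q_L$, a start state $z_0\in Q_0$, maps
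$g_t^+,g_t^-\colon Q_{t-1}\to Q_t$ for $t\in[L]$, and an output map
$v\colon Q_L\to[-1,1]$. Its \emph{width} is $\max_t|Q_t|$. It computes
the function $F(\xi)=v(g_L^{\xi_L}\circ\cdots\circ g_1^{\xi_1}(z_0))$ on
$\{\pm1\}^L$. With $\xi$ uniform, let
\begin{equation*}
I(F)=\sum_{t=1}^L\E[\xi_tF(\xi)],
\qquad
\Gamma(w,L)=\Big(12+\frac{2\log_2L}{w}\Big)^{2w}\quad(L\geq1).
\end{equation*}
In the next proof, the relabeling and the use of collisions are from
\cite{brody}, and the restriction to residue classes is from
\cite{steinberger}. The potential $\Phi$ lets us work with blocks much
shorter than $\log L$, which produces the division by $w$ in $\Gamma$.

\begin{lemma}
\label{lem:bp}
If $F$ is computed by a branching program of length $L\geq1$ and width
at most $w$, then $|I(F)|\leq\Gamma(w,L)$.
\end{lemma}
\begin{proof}
Fix an integer $K\geq6$ and let $\theta=\log_2(2K)/(K-2)$. Then
$0<\theta\leq1$ and $2^{(K-2)\theta}=2K$. Define the potential of a
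program by
\begin{equation*}
\Phi=\sum_{t=1}^L2^{(K-1)|Q_t|}.
\end{equation*}
We show by induction on $L$ that every program satisfies
$I(F)\leq\Phi^\theta$. For $L=0$ both sides vanish. Let $L\geq1$.

\emph{Relabeling.} Let $\mu_t$ be the law of the state at time $t$, and
let $v_t(z)$ be the expected output when the program is run from
$z\in Q_t$ on uniform bits. Then
\begin{equation*}
\E[\xi_tF(\xi)]=\frac12\sum_{z\in Q_{t-1}}\mu_{t-1}(z)
\big(v_t(g_t^+(z))-v_t(g_t^-(z))\big).
\end{equation*}
Order each $Q_t$ totally so that $v_t$ is nondecreasing. Exchanging the
two values $g_t^+(z)$ and $g_t^-(z)$ changes none of the $\mu_s$, none
of the $v_s$, and not $\Phi$. So, without decreasing $I(F)$, we may
assume that $g_t^+(z)\geq g_t^-(z)$ for all $t$ and $z$.

If $g_t^+=g_t^-$ for some $t$, compose this map into the next layer, or
into the output map if $t=L$, and delete $Q_t$. The resulting program
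is shorter, has the same $I$ and has smaller potential, so the induction
hypothesis applies. We may thus assume that $g_t^+\neq g_t^-$ for all
$t$. Two bijections with $g_t^+\geq g_t^-$ must coincide, as one sees by
summing the ranks of their values. Hence in every layer at least one of
the two maps is not a bijection. The image of such a map has fewer than
$\max\{|Q_{t-1}|,|Q_t|\}$ elements.

\emph{Restriction.} For $j\in[K]$ let
$T_j=\{t : 1\leq t\leq L-K+1,\ t\equiv j \bmod K\}$. Fix the bits
outside $T_j$ uniformly at random. For $t\in T_j$, the layers
$t+1,\ldots,t+K-1$ are now fixed, and they compose to a map
$h_t\colon Q_t\to Q_{t+K-1}$. The restricted function is computed by a
program of length $|T_j|<L$ whose transitions are $h_t\circ g_t^\pm$ and
whose noninitial state sets are the images $h_t(Q_t)$, for $t\in T_j$.
The remaining fixed layers at the two ends are absorbed into the start
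state and the output map. Let $\Phi_j$ be the potential of this program.

Put $\omega_t=\max_{t\leq s<t+K}|Q_s|$. We always have
$|h_t(Q_t)|\leq\omega_t$. Moreover $|h_t(Q_t)|\leq\omega_t-1$ unless all
$K-1$ selected maps are bijections, an event of probability at most
$2^{1-K}$. Therefore
\begin{equation*}
\E\big[2^{(K-1)|h_t(Q_t)|}\big]\leq(2^{1-K}+2^{1-K})\,2^{(K-1)\omega_t}
\leq2^{2-K}\sum_{s=t}^{t+K-1}2^{(K-1)|Q_s|}.
\end{equation*}
The windows $\{t,\ldots,t+K-1\}$ for $t\in T_j$ are disjoint subsets of
$[L]$, so $\E[\Phi_j]\leq2^{2-K}\Phi$. The induction hypothesis and
Jensen's inequality give
\begin{equation*}
\sum_{t\in T_j}\E[\xi_tF(\xi)]\leq\E[\Phi_j^\theta]
\leq(2^{2-K}\Phi)^\theta=\frac{\Phi^\theta}{2K}.
\end{equation*}
Fewer than $K$ indices lie in no $T_j$, and each contributes at most
$1$. Thus $I(F)\leq\Phi^\theta/2+K$. Since $\Phi\geq2^{K-1}$, we have
$\Phi^\theta\geq2K$, and the induction is complete.

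\emph{Choice of $K$.} Take $K=6+\lfloor\log_2(L)/w\rfloor$. Then
$\log_2\Phi\leq\log_2L+(K-1)w\leq2(K-2)w$, so
$I(F)\leq(2K)^{2w}\leq\Gamma(w,L)$. The same bound applies to $-F$.
\end{proof}

\begin{lemma}
\label{lem:mult}
Let $\rho>0$ and $L\geq 1$. Suppose $A,A'\in\cM_w$ have the same initial
and final weights, and that for all $a,i,j$,
\begin{equation*}
|\A_a(i,j)-\A'_a(i,j)|\leq\rho\min\{\A_a(i,j),\A'_a(i,j)\}.
\end{equation*}
Then $|A(x)-A'(x)|\leq\rho\,\Gamma(w,L)$ for all $x\in\Sigma^{\leq L}$.
\end{lemma}
\begin{proof}
The claim is trivial for the empty string. Let $x=a_1\cdots a_t$ with
$t \geq 1$, and let $s\in[0,1]$. Put $\mat P_a=(1-s)\A_a+s\A'_a$ and
$\mat E_a=(\A'_a-\A_a)/\rho$. The rows of $\mat E_a$ sum to zero and
$|\mat E_a|\leq\mat P_a$ entrywise, so both matrices
$\mat P_a\pm\mat E_a$ are row-stochastic. Let
\begin{equation*}
F(\xi)=\azero^\top(\mat P_{a_1}+\xi_1\mat E_{a_1})\cdots
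(\mat P_{a_t}+\xi_t\mat E_{a_t})\ainf .
\end{equation*}
By the product rule, the derivative of
$\azero^\top\mat P_{a_1}\cdots\mat P_{a_t}\ainf$ with respect to $s$ is
$\rho I(F)$.

A row-stochastic matrix is the expectation of the matrix of a random
map $[w]\to[w]$. Draw such a map independently for each position and
each sign, and draw a start state from $\azero$. This expresses $F$ as a
convex combination of functions computed by branching programs of width
$w$. Since $I$ is linear, Lemma~\ref{lem:bp} gives
$|I(F)|\leq\Gamma(w,t)\leq\Gamma(w,L)$. Integrate over $s$.
\end{proof}

We can now cover stochastic automata with a geometric grid, which gives
the third bound.

\begin{lemma}
\label{lem:long}
$\hfR_S(\cA_{n,1,1})\leq C\sqrt{\frac{kn^3}{m}\log\big(2+\frac{\log(L_S+2)}{n}\big)}$.
\end{lemma}
\begin{proof}
Let $w=2n$, $L=L_S+2$, $\Gamma=\Gamma(w,L)$ and $\eta\in(0,1]$. Put
$\delta=\eta/(8L)$ and $\rho=\eta/(4\Gamma)$. By (F3), the probability
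simplex has an $\eta/4$-net in $\ell_1$, and $[-1,1]^w$ has one in
$\ell_\infty$, each with at most $(9/\eta)^w$ points. Given
$A\in\cM_w$, round $\azero$ and $\ainf$ to these nets, and replace every
transition weight $u$ by $(1-\delta)u+\delta/w$. The new automaton is
stochastic, and its transition weights lie in $[\delta/w,1]$. By
\eqref{eq:lip}, it differs from $A$ by at most
$\eta/2+2\delta L=3\eta/4$ on $\Sigma^{\leq L}$.

Partition $[\delta/w,1]$ into at most $1+2\log(w/\delta)/\rho$ intervals,
each with ratio of endpoints at most $1+\rho$. Call two modified
automata equivalent if they share their initial and final weights and
their corresponding transition weights lie in the same intervals. By
Lemma~\ref{lem:mult}, equivalent automata differ by at most $\eta/4$ on
$\Sigma^{\leq L}$. Choosing one from each class, we get
\begin{equation*}
\log\cN(\eta,\cM_w,L)\leq2w\log\frac9\eta
+kw^2\log\Big(1+\frac{8\Gamma}{\eta}\log\frac{8wL}{\eta}\Big).
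\end{equation*}
Bernoulli's inequality gives $\Gamma\geq22w+4\log_2L\geq\log(8wL)$, and
hence $\log(8wL/\eta)\leq\Gamma/\eta$. The right side above is therefore
at most $Ckw^2\log(\Gamma/\eta)$. Finally,
$\log\Gamma\leq Cn\log(2+\log (L)/n)$, so (F2) and
Lemma~\ref{lem:stoch} prove the claim.
\end{proof}

Lemmas~\ref{lem:routine}, \ref{lem:short} and~\ref{lem:long} show that
$m\hfR_S(\cA_{n,p,1})\leq C\sqrt{m\Delta_p(L_S)}$ for every sample. To
replace the maximum by an average, split $S$ into groups. Group $0$
contains the strings with $\Delta_p(|x_i|)\leq\Delta_{p,S}$. For
$j\geq1$, group $j$ contains those with
$4^{j-1}<\Delta_p(|x_i|)/\Delta_{p,S}\leq4^j$, and by Markov's
inequality it has at most $16^{1-j}m$ members. The supremum of a sum is
at most the sum of the suprema, so
\begin{equation*}
m\hfR_S(\cA_{n,p,1})\leq C\sqrt{m\Delta_{p,S}}\,
\Big(1+\sum_{j\geq1}4^{1-j}2^j\Big)=5C\sqrt{m\Delta_{p,S}} .
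\end{equation*}
Also $\hfR_S(\cA_{n,p,1})\leq1$. This proves the theorem for $r=1$.
Passing to radius $r$ multiplies the $i$th term of the Rademacher sum by
$r^{|x_i|+2}$. By the contraction principle \cite{ledoux}, the expected
supremum is then multiplied by at most the largest of these factors.
\qed

\section{Rademacher Complexity of $\cAnr$: Lower Bounds}
\label{sec:lower}

We now show that the effective dimension is attained by a shattered
set.

\begin{theorem}
\label{thm:lower}
Let $k\geq2$.
\begin{enumerate}
\item For every $\varepsilon\in(0,1]$ there is $n_\varepsilon$ such that,
  for $p\in\{1,2,\infty\}$, $n\geq n_\varepsilon$ and
  $L\geq n^{1+\varepsilon}$, the class $\cA_{n,p,1}$ shatters a subset of
  $\Sigma^L$ of size at least $c_\varepsilon\Delta_p(L)$.
\item For $p\in\{1,\infty\}$, $n\geq C$ and $L\geq C\log n$, the class
  $\cA_{n,p,1}$ shatters a subset of $\Sigma^L$ of size at least
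  $c\,\Delta_p(L)/\log^2n$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:tight}
Under the hypotheses of part~1, for all $m\geq1$ and $r\geq1$,
\begin{equation*}
c_\varepsilon\min\Big\{1,\sqrt{\tfrac{\Delta_p(L)}{m}}\Big\}
\leq\max_{S\in(\Sigma^{\leq L})^m}\frac{\hfR_S(\cAnr)}{r^{L+2}}
\leq C\min\Big\{1,\sqrt{\tfrac{\Delta_p(L)}{m}}\Big\}.
\end{equation*}
Under those of part~2, the same holds with $c/\log n$ in place of
$c_\varepsilon$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $X\subseteq\Sigma^L$ be
shattered. All its strings have length $L$, so by scaling we may take
$r=1$. If $m\leq|X|$, any $m$ distinct strings of $X$ give
$\hfR_S\geq1/4$. Otherwise, form $S$ from strings of $X$, using each at
least $\lfloor m/|X|\rfloor\geq m/(2|X|)$ times. Khintchine's inequality
$\E|\sigma_1+\cdots+\sigma_t|\geq\sqrt{t/2}$ gives
\begin{equation*}
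\hfR_S(\cA_{n,p,1})\geq\frac1{4m}\sum_{x\in X}
\E\Big|\sum_{i:\,x_i=x}\sigma_i\Big|\geq\frac18\sqrt{\frac{|X|}{m}} .
\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We store the labels in the transition weights, several bits per weight.
Each string of the shattered set is a program that retrieves one bit.
These programs are written over an alphabet $\Sigma'$ made of $k$
\emph{data letters} and seven \emph{control letters}. The extra letters
cost only a constant factor.

\begin{lemma}
\label{lem:alphabet}
Let $k\geq 2$. Suppose the automata over $\Sigma'$ with $n'\leq n/9$
states and $\norm{A'}_{p,q}\leq1$ shatter a set of strings of length at
most $L/9$. Then $\cA_{n,p,1}$ shatters a subset of $\Sigma^L$ of the
same size.
\end{lemma}
\begin{proof}
Fix $o\in\Sigma$. Since $k+7\leq9(k-1)$, there is an injection
$b\mapsto(a_b,j_b)$ from $\Sigma'$ to
$(\Sigma\setminus\{o\})\times\{0,\ldots,8\}$. Encode $b$ by
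$o^{j_b}a_bo^{8-j_b}$. Encode a string letter by letter, and append
copies of $o$ until the length is $L$.

Given $A'$, define $A$ on the states $[n']\times\Z_9$ as follows. Each
$a\in\Sigma$ advances the second coordinate from $j$ to $j+1$. It acts
on the first coordinate by $\A'_b$ if $(a,j)=(a_b,j_b)$, and by the
identity if there is no such $b$. Place $\azero'$ in block $0$ and
$\ainf'$ in block $L\bmod9$. Each $\A_a$ is a block diagonal matrix with
blocks of norm at most one, times a permutation matrix, so
$\norm{A}_{p,q}\leq1$. The value of $A$ on the encoding of $x$ is
$A'(x)$. Finally, add unused states to reach $n$.
\end{proof}

Both of our constructions have as states the set $\Z_\nu$, with
$\nu\geq 3$ odd, and one or two \emph{special} states. Four control
letters serve for addressing. They fix the special states and act on
$\Z_\nu$ by the permutations $z\mapsto2z$, $z\mapsto2z+1$ and their
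inverses. Let $\lambda=\lceil\log_2\nu\rceil$. The binary expansion of
$z\in\Z_\nu$ gives a string $u_z$ of length $\lambda$ that sends $0$ to
$z$, and there is a string $\bar u_z$ of the same length that acts as
its inverse. Suppose a letter $b$ performs an operation involving only
state $0$ and the special states. Then the string $\bar u_z\,b\,u_z$, of
length $2\lambda+1$, performs the same operation with $z$ in place of
$0$. We denote this string by $b(z)$.

We begin with the Euclidean case, where the bits are stored in angles.

\begin{lemma}
\label{lem:euclid}
For integers $N,B\geq1$, the automata over $\Sigma'$ with $2N+3$ states
and $\norm{A}_{2,2}\leq1$ shatter $kN^2B$ strings of length at most
$CN\log(2N)\,16^B$.
\end{lemma}
\begin{proof}
Let $\nu=2N+1$, and name distinct states
$\row_1,\ldots,\row_N,\col_1,\ldots,\col_N$ in $\Z_\nu$. There are two
special states, $*_1$ and $*_2$, and $\azero=\ainf=\ve_{*_1}$. The three
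remaining control letters are the transposition $\mathsf s_1$ of $0$ and
$*_1$, the transposition $\mathsf s_2$ of $0$ and $*_2$, and the
orthogonal projection $\mathsf p$ onto the plane spanned by the special
states.

Suppose we are given bits $b_{aijl}\in\{0,1\}$, where $a$ is a data
letter, $i,j\in[N]$ and $0\leq l<B$. For an integer $T\geq6$ chosen
below, put
\begin{equation*}
\vartheta_{aij}=\frac\pi T\sum_{l=0}^{B-1}b_{aijl}4^{-l},
\qquad\text{so that}\quad 0\leq\tan\vartheta_{aij}\leq\frac6T .
\end{equation*}
Let $\mat H_a$ be the antisymmetric matrix with
$\mat H_a(\row_i,\col_j)=-\mat H_a(\col_j,\row_i)=\pm\tan\vartheta_{aij}$
and all other entries zero. An $N\times N$ matrix with independent
centered entries in $[-1,1]$ has operator norm at most $C\sqrt N$ with
positive probability \cite[Theorem~4.4.5]{vershynin}. We can therefore
choose the signs so that $\norm{\mat H_a}_2\leq\zeta:=C_1\sqrt N/T$,
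where $C_1\geq6$ is a universal integer. Set $T=C_1^2\,4^BN$ and
\begin{equation*}
\A_a=\frac{\mat I+\mat H_a}{\sqrt{1+\zeta^2}} .
\end{equation*}
Antisymmetry gives
$(\mat I+\mat H_a)^\top(\mat I+\mat H_a)=\mat I+\mat H_a^\top\mat H_a$,
so $\norm{\A_a}_2\leq1$.

Consider the string
$W_{aij}=\mathsf s_1(\row_i)\,\mathsf s_2(\col_j)\,a\,
\mathsf s_1(\row_i)\,\mathsf s_2(\col_j)\,\mathsf p$,
of length $8\lambda+6$. It maps the special plane to itself, and acts
there as the submatrix of $\A_a$ indexed by $\{\row_i,\col_j\}$. This
submatrix is a rotation by $\pm\vartheta_{aij}$ times a scalar
$\rho\geq(1+\zeta^2)^{-1/2}$. Hence
$A(W_{aij}^{\,t})=\rho^t\cos(t\vartheta_{aij})$.

Take $t=4^lT$. Then $t\zeta^2\leq1$, so $\rho^t\geq e^{-1/2}>1/2$.
Modulo $2\pi$, the angle $t\vartheta_{aij}$ lies in
$\pi b_{aijl}+[0,\pi/3]$. Thus
$(-1)^{b_{aijl}}A(W_{aij}^{\,t})\geq1/4$. These $kN^2B$ strings do not
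depend on the bits, and their length is at most $(8\lambda+6)4^BT$.
\end{proof}

For $p=1$, Lemma~\ref{lem:mult} prevents us from reading a weight to
this precision with few states. We instead store the bits in the bias
of a coin, and compare that bias with thresholds by means of the
following amplifier. Below, $\phi^d$ denotes the $d$-fold iterate of
$\phi$.

\begin{lemma}
\label{lem:amp}
Let $R\geq2$ be an integer and $\phi(u)=1-(1-u^{2R})^{R4^R}$. Then
$\phi$ has a fixed point $u_*\in(1/4,1/2)$ such that, for all
$u\in(0,1)$, $\gamma>0$ and $d\geq 1$,
\begin{equation*}
u\geq e^\gamma u_*\ \Rightarrow\ \phi^d(u)\geq1-3e^{-\gamma R^d},
\qquad
u\leq e^{-\gamma}u_*\ \Rightarrow\ \phi^d(u)\leq e^{-\gamma R^d}.
\end{equation*}
\end{lemma}
\begin{proof}
We have $\phi(1/4)\leq R4^{-R}<1/4$ and $\phi(1/2)\geq1-e^{-R}>1/2$,
which gives the fixed point. Let $\psi(u)=\log\frac u{1-u}$, $y=u^{2R}$
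and $U=R4^R$. The chain rule gives
\begin{equation*}
\frac{(\psi\circ\phi)'(u)}{\psi'(u)}
=\frac{2R(1-u)}{1-u^{2R}}\cdot\frac{Uy}{1-(1-y)^U}.
\end{equation*}
Both factors are at least $1$ by Bernoulli's inequality. The first is at
least $R$ when $u\leq1/2$, and the second is at least $R$ when
$u\geq1/2$. So $\psi(\phi^d(u))-\psi(u_*)$ has the sign of $u-u_*$, and
its absolute value is at least
$R^d|\psi(u)-\psi(u_*)|\geq R^d|\log (u/u_*)|$. To conclude, use
$-\log3<\psi(u_*)<0$ and the inequalities $1-v\leq e^{-\psi(v)}$ and
$v\leq e^{\psi(v)}$ for $v\in(0,1)$.
\end{proof}

The amplifier needs working memory. Keeping it in a second coordinate of
the state would multiply the number of states by $d$, and $d$ may be of
order $n$. The next construction only adds $O(d)$ states.

\begin{lemma}
\label{lem:markov}
Let $N, J, d, R$ be positive integers with $J,d\leq N$ and $R\geq2$, and
suppose that $B=\lfloor\frac d5\log_2R\rfloor\geq1$. The stochastic
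automata over $\Sigma'$ with $4N+6$ states shatter $kNJB$ strings of
length at most $CJ\log(2N)\,32^{Rd}$.
\end{lemma}
\begin{proof}
\emph{The automaton.} Let $\nu=4N+5$, with one special state $*$. In
$\Z_\nu$, name distinct states $\row_1,\ldots,\row_N$ and
$\col_1,\ldots,\col_J$, and $2d+4$ further states
$z_0,\ldots,z_{2d},\mathsf{in},\mathsf{out}_0,\mathsf{out}_1$, which we
call \emph{registers}. The walk starts at $\mathsf{in}$. The final
weight is $(-1)^b$ at $\mathsf{out}_b$ and zero elsewhere.

The three remaining control letters are deterministic: $\load$ sends $0$
to $*$, $\store$ sends $*$ to $0$, and $\collect$ sends every $\col_j$
to $*$. Each fixes all other states. The string
$\move(s,s')=\load(s)\,\store(s')$ has length at most $6\lambda$. It
sends $s$ to $s'$ and fixes the rest of $\Z_\nu$.

Let $G=2^B$. Suppose we are given an integer
$g_{aij}\in\{0,\ldots,G-1\}$, that is, $B$ bits, for every data letter
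$a$ and all $i\in[N]$ and $j\in[J]$. With $u_*$ from
Lemma~\ref{lem:amp}, put
\begin{equation*}
\tau_{aij}=1-u_*^{1/(2J(2g_{aij}+1))}\leq\frac{\log4}{2J}<\frac1J .
\end{equation*}
The letter $a$ sends $\row_i$ to $\col_j$ with probability $\tau_{aij}$,
and to $*$ with the remaining probability. It fixes every state other
than the $\row_i$. None of the strings below depends on the $g_{aij}$.

\emph{Tests.} Fix $(a,i,j)$, and write $g=g_{aij}$ and
$\tau=\tau_{aij}$. Call a register \emph{$\kappa$-free} if it is not
among $z_0,\ldots,z_\kappa$. A \emph{test of level $\kappa$ and value
$u$} is a family of strings $\test(s,s_+,s_-)$, indexed by triples of
$\kappa$-free registers that need not be distinct, with two properties:
\begin{itemize}
\item a walk started at $s$ ends at $s_+$ with probability $u$, and at
  $s_-$ otherwise;
\item a walk started at any other $\kappa$-free register ends where it
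  began.
\end{itemize}
The string
\begin{equation*}
W=\move(z_0,\row_i)\;a\;\store(z_0)\;\move(\col_j,s_-)\;\collect\;\store(z_0)
\end{equation*}
has length at most $20\lambda$. It sends $z_0$ to $s_-$ with probability
$\tau$ and back to $z_0$ otherwise, and it fixes the other registers.
So, for $t\geq 1$, the strings $\move(s,z_0)\,W^t\,\move(z_0,s_+)$ form
a test of level $0$ and value $(1-\tau)^t$, of length at most
$32t\lambda$.

Given a test of level $\kappa<2d$ and value $u$, let $z=z_{\kappa+1}$.
The strings
\begin{align*}
&\move(s,z)\;\test(z,z,s_-)^U\;\move(z,s_+),\\
&\move(s,z)\;\test(z,s_+,z)^U\;\move(z,s_-)
\end{align*}
form tests of level $\kappa+1$ with values $u^U$ and $1-(1-u)^U$
respectively. The two moves cost at most $12\lambda$, so each operation
multiplies our bound on the length by at most $U+1$. Apply the first
with $U=2R$ and then the second with $U=R4^R$, and do this $d$ times.
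Since $(2R+1)(R4^R+1)\leq16^R$, we obtain a test of level $2d$ and value
$\phi^d((1-\tau)^t)$, of length at most $32t\lambda\,16^{Rd}$.

\emph{Comparisons.} For $1\leq h<G$, let $\test_h$ be this test with
$t=4Jh$. Then $(1-\tau)^t=u_*^{2h/(2g+1)}$. The exponent differs from
$1$ by at least $1/(2G)$, and $\log(1/u_*)>\log2>2/3$. Thus, with
$\gamma=1/(3G)$, the number $(1-\tau)^t$ is at least $e^\gamma u_*$ if
$h\leq g$, and at most $e^{-\gamma}u_*$ if $h>g$. By the definition of
$B$ we have $R^d\geq G^5$. Lemma~\ref{lem:amp} now shows that $\test_h$
decides whether $h\leq g$ with error probability at most
$3e^{-G^4/3}\leq1/(4G)$, where we used $G\geq2$.

\emph{Reading a bit.} For $0\leq l<B$, let $h[l]$ be the $l$th binary
digit of $h$. Let $x_{aijl}$ be the concatenation of the strings
$\test_h(\mathsf{in},\mathsf{out}_{h[l]},\mathsf{in})$ for
$h=G-1,G-2,\ldots,1$, followed by $\move(\mathsf{in},\mathsf{out}_0)$.
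With probability at least $3/4$, no comparison applied to the walk at
$\mathsf{in}$ errs. In that case the walk leaves $\mathsf{in}$ at
$h=g$, or at the last move if $g=0$, and it ends at
$\mathsf{out}_{g[l]}$. Therefore $(-1)^{g[l]}A(x_{aijl})\geq1/2$, and
the $kNJB$ strings $x_{aijl}$ are shattered. Their length is at most
$128G^2J\lambda\,16^{Rd}$, and $G^2\leq R^d\leq2^{Rd}$.
\end{proof}

It remains to choose the parameters. Let $N=\lfloor n/40\rfloor$. For
large $n$, both constructions have at most $n/9$ states, so by
Lemma~\ref{lem:alphabet} it suffices to keep their strings within length
$L/9$.

For part~1, note that $n\leq L^{1/(1+\varepsilon)}\leq L^{1-\varepsilon/2}$.
If $n_\varepsilon$ is large enough, then
$9CN\log(2N)\leq L^{1-\varepsilon/4}$ for the constants $C$ of
Lemmas~\ref{lem:euclid} and~\ref{lem:markov}. For $p=2$, take
$B=\lfloor\frac\varepsilon{16}\log_2L\rfloor$. Then
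$16^B\leq L^{\varepsilon/4}$ and $kN^2B\geq c_\varepsilon\Delta_2(L)$.
For $p=1$, let $Y=\frac\varepsilon{20}\log_2L$ and take
\begin{equation*}
J=N,\qquad d=\min\{N,\lfloor Y/2\rfloor\},\qquad R=\lfloor Y/d\rfloor\geq2 .
\end{equation*}
Then $32^{Rd}\leq L^{\varepsilon/4}$. If $n_\varepsilon$ is large enough,
then $d\geq5$, so $B\geq1$ and $B\geq\frac d{10}\log_2R$. There are two
cases.
\begin{itemize}
\item If $d=\lfloor Y/2\rfloor$, then $B\geq c_\varepsilon\log(L+2)$.
\item If $d=N$, then $R\geq\max\{2,Y/(2N)\}$. Hence
  $2+\log(L+2)/n\leq C_\varepsilon R$, and so
  $B\geq c_\varepsilon n\log(2+\log(L+2)/n)$.
\end{itemize}
In both cases $kN^2B\geq c_\varepsilon\Delta_1(L)$.

For part~2, the range $L\geq n^2$ is covered by part~1 with
$\varepsilon=1$. For $C\log n\leq L\leq n^2$, apply
Lemma~\ref{lem:markov} with $R=2$, $d=5$ and
$J=\min\{N,\lfloor cL/\log n\rfloor\}$. Here $c$ is small enough to meet
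the length constraint, and $C$ is large enough that $J\geq1$. This
shatters at least $c\,kn\min\{n,L\}/\log n$ strings. On the other hand,
\begin{equation*}
\Delta_1(L)\leq kn\min\{n,L+1\}\log(n+L+1)\leq Ckn\min\{n,L\}\log n .
\end{equation*}
This completes the proof.
\qed

\section{Learning and Sample Complexity Bounds}
\label{sec:learning}

We finish by translating the two preceding sections into statements
about learning. The first theorem sharpens the guarantees for
$\cA_{n,p,1}$ in \cite[Section~8]{bm16}. The second shows that no
algorithm achieves a better worst-case rate, even if its output need not
be an automaton.

\begin{theorem}
Let the loss $\ell$ take values in $[0,M]$ and be $\mu$-Lipschitz in its
first argument. Let $n\geq 1$, $p\in[1,\infty]$ and $\delta\in(0,1)$.
Each of the following holds with probability at least $1-\delta$,
simultaneously for all $A\in\cA_{n,p,1}$:
\begin{align*}
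\fL_D(A)&\leq\hfL_S(A)+C\mu\sqrt{\frac{\Delta_{p,D}}{m}}
+M\sqrt{\frac{\log(1/\delta)}{2m}},\\
\fL_D(A)&\leq\hfL_S(A)+C\mu\sqrt{\frac{\Delta_{p,S}}{m}}
+3M\sqrt{\frac{\log(2/\delta)}{2m}}.
\end{align*}
\end{theorem}
\begin{proof}
The standard Rademacher bounds and the contraction lemma \cite{mrt} give
these inequalities with middle terms $2\mu\fR_m(\cA_{n,p,1})$ and
$2\mu\hfR_S(\cA_{n,p,1})$. Apply Corollary~\ref{cor:expected} and
Theorem~\ref{thm:upper}.
\end{proof}

\begin{theorem}
Let $\ell(y',y)=|y'-y|$, and let $k,p,n,L$ be as in part~1 of
Theorem~\ref{thm:lower}. Define
\begin{equation*}
\mathcal E_m=\inf_{\hat f}\,\sup_D
\Big(\E\big[\fL_D(\hat f)\big]-\inf_{A\in\cA_{n,p,1}}\fL_D(A)\Big),
\end{equation*}
where $\hat f$ ranges over all learning rules that use $m$ examples, and
$D$ over all distributions on $\Sigma^{\leq L}\times[-1,1]$. Then
\begin{equation*}
c_\varepsilon\min\Big\{1,\sqrt{\tfrac{\Delta_p(L)}{m}}\Big\}\leq\mathcal E_m
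\leq C\min\Big\{1,\sqrt{\tfrac{\Delta_p(L)}{m}}\Big\}.
\end{equation*}
\end{theorem}
\begin{proof}
By symmetrization and contraction, empirical risk minimization has
expected excess risk at most $2\fR_m(\cA_{n,p,1})$. The upper bound then
follows from Theorem~\ref{thm:upper}.

The lower bound is Assouad's hypercube argument. Let $X$ be the shattered
set and $\gamma=\frac1{12}\min\{1,\sqrt{|X|/m}\}$. For
$s\in\{\pm1\}^X$, let $D_s$ draw $x$ uniformly from $X$ and then a label
in $\{\pm1\}$ with mean $\gamma s_x$. Clipping does not increase the
loss, so we may assume $|\hat f|\leq1$. Whenever $|f|\leq1$,
\begin{equation*}
\fL_{D_s}(f)=1-\frac\gamma{|X|}\sum_{x\in X}s_xf(x).
\end{equation*}
Some automaton in the class therefore has risk at most $1-\gamma/4$.

If $s$ and $s'$ differ in one coordinate, the Kullback--Leibler
divergence between $D_s^m$ and $D_{s'}^m$ is
$\frac{m\gamma}{|X|}\log\frac{1+\gamma}{1-\gamma}\leq4m\gamma^2/|X|$.
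By Pinsker's inequality, their total variation distance is at most
$\sqrt2/12<1/8$. For uniformly random $s$, it follows that
$\E[s_x\hat f(x)]\leq1/8$ for every $x\in X$. The expected risk of
$\hat f$, averaged over $s$, is thus at least $1-\gamma/8$. Hence
$\mathcal E_m\geq\gamma/8$.
\end{proof}

In this range, the number of examples needed to reach a small excess
risk $\eta$ is therefore of order $\Delta_p(L)/\eta^2$. Since
$\Delta_p(L)\to\infty$ as $L\to\infty$, no distribution-free guarantee
for these classes can be independent of the length.

\section{Conclusion}

For $p\in\{1,2,\infty\}$, large $n$ and $L\geq n^{1+\varepsilon}$, we
have determined up to constants the worst-case Rademacher complexity of
$\cAnr$ for $r\geq1$, and the agnostic sample complexity of
$\cA_{n,p,1}$. The results can be read as a count of the bits that
strings of length $L$ retrieve from each of the $kn^2$ weights. The
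count is of order $\log L$ for Euclidean contractions and of order
$n\log(1+\log (L)/n)$ for stochastic matrices.

Several cases remain open. For $p\notin\{1,2,\infty\}$,
Theorem~\ref{thm:upper} is only an averaged form of \eqref{eq:routine},
and we have no matching lower bound. It would be interesting to know
whether $p=2$ is the only exponent for which the dependence on the
length is logarithmic. For $C\log n\leq L<n^{1+\varepsilon}$, our bounds
on the Rademacher complexity leave a gap of at most $O(\log n)$ when
$p\in\{1,\infty\}$, and we do not know the right order when $p=2$. Our
lower bounds also exclude one-letter alphabets. Finally, we have not
treated the two other families of \cite{bm16}, which are defined through
the norm of the function and of its Hankel matrix.

\begin{thebibliography}{99}

\bibitem{agrawal}
R.~Agrawal.
\newblock Coin theorems and the Fourier expansion.
\newblock {\em Chicago Journal of Theoretical Computer Science}, 2020.

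\bibitem{ajtai}
M.~Ajtai and M.~Ben-Or.
\newblock A theorem on probabilistic constant depth computations.
\newblock In {\em STOC}, 1984.

\bibitem{bm15}
B.~Balle and M.~Mohri.
\newblock On the Rademacher complexity of weighted automata.
\newblock In {\em ALT}, 2015.

\bibitem{bm16}
B.~Balle and M.~Mohri.
\newblock Generalization bounds for weighted automata.
\newblock arXiv:1610.07883, 2016.

\bibitem{bartlett}
P.~L. Bartlett, V.~Maiorov, and R.~Meir.
\newblock Almost linear VC-dimension bounds for piecewise polynomial networks.
\newblock {\em Neural Computation}, 1998.

\bibitem{bgz}
M.~Braverman, S.~Garg, and O.~Zamir.
\newblock Tight space complexity of the coin problem.
\newblock In {\em FOCS}, 2021.

\bibitem{brody}
J.~Brody and E.~Verbin.
\newblock The coin problem and pseudorandomness for branching programs.
\newblock In {\em FOCS}, 2010.

\bibitem{cgr}
G.~Cohen, A.~Ganor, and R.~Raz.
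\newblock Two sides of the coin problem.
\newblock In {\em APPROX/RANDOM}, 2014.

\bibitem{dasgupta}
B.~DasGupta and E.~D. Sontag.
\newblock Sample complexity for learning recurrent perceptron mappings.
\newblock {\em IEEE Transactions on Information Theory}, 1996.

\bibitem{handbook}
M.~Droste, W.~Kuich, and H.~Vogler, editors.
\newblock {\em Handbook of Weighted Automata}.
\newblock Springer, 2009.

\bibitem{goldberg}
P.~W. Goldberg and M.~R. Jerrum.
\newblock Bounding the Vapnik--Chervonenkis dimension of concept classes
  parameterized by real numbers.
\newblock {\em Machine Learning}, 1995.

\bibitem{hsu}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
\newblock A spectral algorithm for learning hidden Markov models.
\newblock In {\em COLT}, 2009.

\bibitem{ishigami}
Y.~Ishigami and S.~Tani.
\newblock VC-dimensions of finite automata and commutative finite automata with
  $k$ letters and $n$ states.
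\newblock {\em Discrete Applied Mathematics}, 1997.

\bibitem{khavari}
B.~Khavari and G.~Rabusseau.
\newblock Lower and upper bounds on the VC-dimension of tensor network models.
\newblock arXiv:2106.11827, 2021.

\bibitem{kjos}
B.~Kjos-Hanssen, C.~J. Felix, S.~Y. Kim, E.~Lamb, and D.~Takahashi.
\newblock VC-dimensions of nondeterministic finite automata for words of equal
  length.
\newblock arXiv:2001.02309, 2020.

\bibitem{koiran}
P.~Koiran and E.~D. Sontag.
\newblock Vapnik--Chervonenkis dimension of recurrent neural networks.
\newblock {\em Discrete Applied Mathematics}, 1998.

\bibitem{ledoux}
M.~Ledoux and M.~Talagrand.
\newblock {\em Probability in Banach Spaces}.
\newblock Springer, 1991.

\bibitem{massart}
P.~Massart.
\newblock Some applications of concentration inequalities to statistics.
\newblock {\em Annales de la Facult\'e des Sciences de Toulouse}, 2000.

\bibitem{misra}
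B.~Misra and E.~C.~G. Sudarshan.
\newblock The Zeno's paradox in quantum theory.
\newblock {\em Journal of Mathematical Physics}, 1977.

\bibitem{mrt}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar.
\newblock {\em Foundations of Machine Learning}.
\newblock MIT Press, 2012.

\bibitem{moore}
E.~F. Moore and C.~E. Shannon.
\newblock Reliable circuits using less reliable relays.
\newblock {\em Journal of the Franklin Institute}, 1956.

\bibitem{racz}
D.~R\'acz, M.~Petreczky, and B.~Dar\'oczy.
\newblock Length independent generalization bounds for deep SSM architectures
  via Rademacher contraction and stability constraints.
\newblock arXiv:2405.20278, 2024.

\bibitem{rossman}
B.~Rossman.
\newblock The average sensitivity of bounded-depth formulas.
\newblock In {\em FOCS}, 2015.

\bibitem{steinberger}
J.~Steinberger.
\newblock The distinguishability of product distributions by read-once branching
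  programs.
\newblock In {\em CCC}, 2013.

\bibitem{svw}
T.~Steinke, S.~Vadhan, and A.~Wan.
\newblock Pseudorandomness and Fourier growth bounds for width 3 branching
  programs.
\newblock arXiv:1405.7028, 2014.

\bibitem{valiant}
L.~G. Valiant.
\newblock Short monotone formulae for the majority function.
\newblock {\em Journal of Algorithms}, 1984.

\bibitem{vershynin}
R.~Vershynin.
\newblock {\em High-Dimensional Probability}.
\newblock Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
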